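# On the Sharp Variability Threshold of Finite-Sample Nonlinear ICA: Strong Sources Can Hide Weak Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (nICA) is identifiable when an auxiliary variable modulates the sources with sufficient variability. Lyu and Fu gave a finite-sample version of this statement for generalized contrastive learning (GCL). Their bound is informative when the variability margin $\sigma$ is much larger than $\varepsilon^{1/4}$, where $\varepsilon$ is the sum of the discriminator's Rademacher complexity, its approximation error, and $N^{-1/2}$. This work determines how far that requirement can be lowered for conditionally exponential sources of order two with unknown sufficient statistics. The threshold for source separation is $\sigma\asymp\varepsilon$. Above it, a debiased form of GCL succeeds. Below it, every estimator can fail, because a smooth mixing function close to the identity can use strongly modulated sources to hide the modulation of weak ones. As a result, $D$ equally weak sources can be separated from $O(\sigma^{-2})$ samples, while *strengthening* all but two of them can raise the requirement to $\sigma^{-\Theta(D)}$. We also show that the exponents of Lyu and Fu are optimal for their own cross-derivative criterion.

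## 1. Introduction

The goal of nICA is to recover sources $s$ from $x=g(s)$, where $g$ is unknown and invertible. Independence of the sources does not suffice (Hyvärinen & Pajunen, 1999). Recovery becomes possible if the sources are independent given an observed variable $u$ that changes their distributions in sufficiently many directions (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020).

This *variability* assumption is a rank condition. With finitely many samples, the margin by which it holds matters. Lyu & Fu (2022) bounded the cross-derivatives of the map from learned components to sources by a multiple of $\sqrt{\varepsilon}/\sigma^2$. Here $\sigma$ is the smallest singular value in the rank condition, and $\varepsilon$ measures the quality of the discriminator class.

A single weakly modulated source makes $\sigma$ small. We therefore ask how small $\sigma$ can be, relative to $\varepsilon$, before separation becomes impossible.

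### 1.1. Contributions

First, we show that $\sigma\ge C\varepsilon$ suffices for separation (Theorem 3.3). When $\varepsilon\asymp N^{-1/2}$, this asks for $\sigma^{-2}$ samples, whereas the earlier bound becomes informative at $\sigma^{-8}$.

Second, we construct identifiable models with $\sigma\ge c\varepsilon$ on which every estimator fails (Theorem 3.5). This is the main result. The mixing functions have four bounded derivatives, and the source distributions may be revealed to the estimator. Each of the three terms of $\varepsilon$ is necessary.

Third, we show that no estimator with a Lipschitz encoder improves the cross-derivative rate $\sqrt\varepsilon/\sigma^2$ (Theorem 3.8). The gain from $\varepsilon^{1/4}$ to $\varepsilon$ thus requires measuring separation directly.

### 1.2. Notation

Constants $c,C>0$ may change between lines. Together with the constants in $O(\cdot)$ and $\asymp$, they may depend on $D$, $|\mathcal U|$, and the bounds $L,\alpha$ below. They never depend on $N$ or $\sigma$. Vector norms are Euclidean. The average over $t\in[0,2\pi]$ is written $\langle\cdot\rangle$. The symbol $R_\#P$ denotes the image of a law $P$ under a map $R$.

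## 2. Background

### 2.1. The nICA Model and Its Variability Margin

**Assumption 2.1 (Model).** The variable $u$ is uniform on a finite set $\mathcal U$ with $|\mathcal U|\ge 2D+1$ and a base point $u^0$. We have $x=g(s)\in\mathbb R^D$, where $s\in[0,1]^D$ and
$$
p(s\mid u)\propto\prod_{i=1}^D\beta_i(s_i)\exp\big(\lambda_i(u)^\top T_i(s_i)\big).
$$
The unknown quantities satisfy:

1. $T_i:[0,1]\to\mathbb R^2$ has $\|T_i\|_{C^3}\le L$ and $|\det[T_i',T_i'']|\ge1/L$.
2. $\|\lambda_i(u)\|\le L$ and $\lambda_i(u^0)=0$.
3. $\beta_i$ is a probability density with $\beta_i(t)\ge L^{-1}(t(1-t))^L$.
4. $\|g\|_\infty\le L$, and both $g$ and $g^{-1}$ are $L$-Lipschitz.

Stack the $T_i$ into $T(s)\in\mathbb R^{2D}$, and let $\Lambda$ be the matrix with rows $(\lambda_1(u),\ldots,\lambda_D(u))$. The *variability margin* is
$$
\sigma=\min_{\|\xi\|=1}\|\Lambda\xi\|.
$$

This agrees up to constants with the quantity $\sigma_*=\max_W\sigma_{\min}(W)$ of Lyu & Fu (2022). Indeed, their $W^\top$ is a matrix of $2D$ row differences of $\Lambda$, multiplied by a well-conditioned matrix with blocks $[T_i',T_i'']$. Hence $\sigma_*\le C\sigma$. Conversely, choose $2D$ rows of $\Lambda$ with maximal absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\sigma_*\ge c\sigma$.

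### 2.2. GCL and the Existing Finite-Sample Bound

GCL discriminates between pairs drawn from $p(x,u)$, labeled $\varsigma=1$, and pairs drawn from $p(x)p(u)$, labeled $\varsigma=-1$. The two classes are equally likely. The loss and its minimizer are
$$
\mathcal L(r)=\mathbb E\log(1+e^{-\varsigma r(x,u)}),\qquad r^\star(x,u)=\log\frac{p(x\mid u)}{p(x)} .
$$
One minimizes the empirical loss on $N$ labeled pairs over a class $\mathcal R$ with $|r|\le\alpha$. The usual form of its members is
$$
r(x,u)=\sum_i\phi_i(h_i(x),u). \tag{1}
$$
With independent random signs $\xi_\ell$, define
$$
\mathfrak R_N=\mathbb E\sup_{r\in\mathcal R}\frac1N\sum_{\ell=1}^N\xi_\ell\, r(x_\ell,u_\ell),\qquad
\nu=\inf_{r\in\mathcal R}\mathcal L(r)-\mathcal L(r^\star),
$$
$$
\varepsilon=\mathfrak R_N+\nu+N^{-1/2}.
$$

Let $y=h(x)$, $v=g^{-1}\circ h^{-1}$, and $\gamma_{jk}=\partial^2v/\partial y_j\partial y_k$ for $j<k$. Suppose that the learned $h$ is invertible and that the fourth derivatives of $\widehat r-r^\star$ in $y$ are at most $C_t$. At a fixed confidence level, Theorem 3.8 of Lyu & Fu (2022) states that
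$$
\mathbb E\|\gamma_{jk}\|^2\le C\,C_t\sqrt\varepsilon/\sigma^2 . \tag{2}
$$
We use (2) only for comparison.

In our examples, a class is called *regular* if every member has the form (1), every $h$ is a smooth diffeomorphism, and $\alpha$, $C_t$ and the Lipschitz constants of $h^{\pm1}$ are bounded in terms of $D$ alone.

## 3. Finite-Sample Analysis under Weak Variability

Small cross-derivatives do not imply separation, since they vanish for every linear $v$. We measure the error of an encoder $h$ by
$$
\Delta(h)=\min_\pi\max_i\inf_\psi\ \mathbb E\big|s_i-\psi(h_{\pi(i)}(x))\big|,
$$
where $\pi$ is a permutation and $\psi:\mathbb R\to[0,1]$ is monotone.

An *estimator* is any rule that maps $3N$ independent copies of $(x,u)$ to a measurable encoder. Two thirds of these copies suffice to form the $N$ labeled pairs of GCL.

### 3.1. Separation above the Threshold

Under Assumption 2.1, $r^\star$ is bounded. Given $(x,u)$, the logistic risk is minimized at $r^\star(x,u)$, and its second derivative lies in $[c,1/4]$ on the relevant interval. Therefore
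$$
c\,\mathbb E|r-r^\star|^2\le\mathcal L(r)-\mathcal L(r^\star)\le\tfrac18\,\mathbb E|r-r^\star|^2 . \tag{3}
$$

Let $q_1,q_2,\ldots$ list the monomials in $x$. For a model $M$, put
$$
\mu_J(M)=\big(\mathbb E\,q_j(x),\ \Lambda\operatorname{Cov}(T(s),q_j(x))\big)_{j\le J}.
$$
The usual guarantee for GCL controls $\widehat r-r^\star$ at the scale $\sqrt\varepsilon$. These moments can be estimated at the smaller scale $\varepsilon$.

**Lemma 3.1.** *For every $J$ and every class $\mathcal R$ bounded by $\alpha$, there is an estimate $\widehat\mu$ with $\mathbb E\|\widehat\mu-\mu_J(M)\|\le C_J\,\varepsilon$ in every model $M$.*

**Proof:** Use $2N$ samples to obtain a GCL minimizer $\widehat r$, up to empirical error $N^{-1/2}$. Symmetrization and contraction give
$$
\mathbb E\mathcal L(\widehat r)-\mathcal L(r^\star)\le2\mathfrak R_N+\nu+N^{-1/2};
$$
see Shalev-Shwartz & Ben-David (2014, Chapter 26). For each remaining sample and each $b\in\mathcal U$, form
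$$
Z_b=\widehat r(x,b)+|\mathcal U|\,\mathbf 1\{u=b\}\,e^{-\widehat r(x,b)}-1 .
$$
Write $t_b=r^\star(x,b)-\widehat r(x,b)$. Since $\mathbb P(u=b\mid x)=e^{r^\star(x,b)}/|\mathcal U|$,
$$
\mathbb E[Z_b\mid x,\widehat r]=r^\star(x,b)+(e^{t_b}-1-t_b).
$$
The last term lies in $[0,Ct_b^2]$, so its mean is $O(\varepsilon)$ by (3). Moreover, $r^\star(x,b)-r^\star(x,u^0)$ equals $(\Lambda T(s))_b$ plus a constant.

Take the sample means of the $q_j$ and their sample covariances with $Z_b-Z_{u^0}$. All these variables are bounded, so sampling adds an error of at most $C_JN^{-1/2}$ in expectation. ∎

**Lemma 3.2.** *For every $\delta>0$ there is a $J$ with the following property. Let $M$ and $\widetilde M$ satisfy Assumption 2.1, and let $M$ have margin $\sigma>0$. If*
$$
\|\mu_J(M)-\mu_J(\widetilde M)\|\le\sigma/J,
$$
*then every $L$-Lipschitz extension $\widetilde h$ of $\widetilde g^{-1}$ to $\mathbb R^D$ has $\Delta(\widetilde h)\le\delta$ under $M$.*

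The proof is in Appendix A. The number $J$ does not depend on $\sigma$.

**Theorem 3.3 (Sufficiency).** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds. For every class $\mathcal R$ bounded by $\alpha$, some estimator satisfies*
$$
\sigma\ge C_\delta\,\varepsilon\quad\Longrightarrow\quad\mathbb P\big(\Delta(\widehat h)\le\delta\big)\ge1-\delta
$$
*in every model satisfying Assumption 2.1.*

**Proof:** Take $J$ from Lemma 3.2. Choose a model $\widetilde M$ that minimizes $\|\mu_J(\widetilde M)-\widehat\mu\|$ up to $N^{-1/2}$. Output an $L$-Lipschitz extension of $\widetilde g^{-1}$, which exists by Kirszbraun's theorem. By Lemma 3.1 and Markov's inequality, with probability at least $1-\delta$,
$$
\|\mu_J(\widetilde M)-\mu_J(M)\|\le(2C_J/\delta+1)\,\varepsilon .
$$
Set $C_\delta=J(2C_J/\delta+1)$ and apply Lemma 3.2. ∎

### 3.2. Impossibility below the Threshold

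Fix $D\ge7$, let $d=D-6$, and let $a>0$ be small. The label is $u=(u_1,\ldots,u_{D-2})\in\{1,2,3,4\}^{D-2}$. There are $D-2$ *strong* sources, with
$$
p(z_i\mid u)\propto\beta(z_i)E_{u_i}(z_i),\qquad \beta(z)\propto(z(1-z))^{d+8},
$$
$$
E_1(z)=1,\qquad E_2(z)=1+z,\qquad E_3(z)=e^z,\qquad E_4(z)=e^{-z}.
$$
Put $\iota(1)=\iota(2)=0$, $\iota(3)=\iota(4)=1$, and $I(\tau)=\langle e^{\tau\sin t}\rangle=1+\tau^2/4+O(\tau^4)$. The functions $E_b$ are chosen so that
$$
\langle E_b(z+\tau\sin t)\rangle=I(\tau)^{\iota(b)}E_b(z). \tag{4}
$$
Thus a jitter of size $a$ produces a label-dependent factor of size $1+O(a^2)$.

The two *weak* sources are modulated by the reciprocals of such factors. With $\tau_k(w)=a(1+w)^{k/2}$ for $k=1,2$, let
$$
p(w_1\mid u)\propto I(\tau_1(w_1))^{-\iota(u_1)}\,I(\tau_2(w_1))^{-\iota(u_2)} . \tag{5}
$$
Define $p(w_2\mid u)$ in the same way, using $u_3,u_4$. Appendix C.1 verifies that these sources satisfy Assumption 2.1 with $\sigma\asymp a^2$.

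The next lemma shows that a random near-identity map removes the modulation (5), away from a thin boundary layer. Let
$$
\omega=\lfloor a^{-1/4}\rfloor,\qquad\Upsilon(z)=\min\Big\{\omega,\frac1{z(1-z)}\Big\}.
$$

**Lemma 3.4 (Hiding a Weak Source).** *There are diffeomorphisms $G_\vartheta$ of $[0,1]^3$, jointly smooth and $2\pi$-periodic in $\vartheta\in\mathbb R^2$, with the following properties.*

*(i) The displacement $G_\vartheta-\mathrm{id}$ and its derivatives up to order four in the variables $(\omega z_1,\omega z_2,w,\vartheta)$ are $O(a)$.*

*(ii) Given $u$, the ratio of the density of $G_\vartheta(z_1,z_2,w_1)$ to that of $(z_1,z_2,w_1)$, evaluated at $(x_1,x_2,x_3)$, is $1+O(a\Upsilon(x_1)+a\Upsilon(x_2))$.*

*(iii) Let $\vartheta$ be uniform modulo $2\pi$ and independent of $(s,u)$. Given $u$, the density of $G_\vartheta(z_1,z_2,w_1)$ does not depend on $x_3$ when $x_1,x_2\in[3/\omega,1-3/\omega]$.*

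The proof is in Appendix B.

**Theorem 3.5 (Main Result).** *Let $D\ge7$. There are constants $L,c,C$, depending only on $D$, for which the following holds. Take the sources above with $a\le c$, so that $\sigma\asymp a^2$, and let*
$$
N\le c\,\sigma^{-1-(D-6)/16}.
$$
*Then there is a finite family of mixing functions, with $\|g\|_{C^4},\|g^{-1}\|_{C^4}\le C$, whose models satisfy Assumption 2.1 and have the following properties.*

*(a) Every estimator has $\mathbb P(\Delta(\widehat h)\ge c)\ge1/3$ in some model of the family.*

*(b) There are regular classes $\mathcal R_1,\mathcal R_2$ such that, in every model of the family,*
$$
\mathfrak R_N(\mathcal R_1)=0,\qquad\nu(\mathcal R_1)\le C\sigma,
$$
$$
\mathfrak R_N(\mathcal R_2)\le C(\sigma+1/N),\qquad\nu(\mathcal R_2)\le C\sigma^2 .
$$

For $D\ge23$, the theorem permits $N\gg\sigma^{-2}$. Both classes then have $\varepsilon\le C\sigma$, yet separation is impossible. Hence the condition in Theorem 3.3 is optimal up to its constant. This holds at both ends of the trade-off between complexity and expressiveness: $\mathcal R_1$ shows that the term $\nu$ is needed, and $\mathcal R_2$ shows that the term $\mathfrak R_N$ is needed.

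**Proof Sketch.** We make the phases in Lemma 3.4 rapidly varying functions of the remaining $d$ sources. Each realization is a legitimate mixing function. With $N\le ca^{-2}\omega^{d/2}$ samples, a random realization cannot be distinguished from the average law.

Under the average law, the two weak coordinates are uniform and independent of everything else, apart from a negligible boundary layer. An area-preserving twist of these coordinates is therefore undetectable, although it changes the sources by a constant amount. Finally, $e^{O(1+Na^2)}$ realizations suffice for this argument, which gives the bound on $\mathfrak R_N$. Appendix C contains the complete proof.

**Remark 3.6.** The term $N^{-1/2}$ is needed as well. Also, the encoder returned by GCL itself can fail when $\sigma\ge c\sqrt\varepsilon$, so Theorem 3.3 requires a second stage. Both facts are proved in Appendix C.5.

**Corollary 3.7.** *Fix a sufficiently small $\delta$, and consider separation with error and failure probability at most $\delta$.*

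*(a) If $\|\Lambda\|^2\le c_\delta\sigma$, then $C_\delta\sigma^{-2}$ samples suffice.*

*(b) For $D\ge7$, with $\mathcal U$ and $L$ as in Theorem 3.5, the worst-case sample size as $\sigma\to0$ lies between $c\,\sigma^{-1-(D-6)/16}$ and $C_\delta\sigma^{-D}$.*

**Proof:** For (a), apply Theorem 3.3 with $\mathcal R=\{0\}$. Since $|r^\star|\le C\|\Lambda\|$, (3) gives $\nu\le C\|\Lambda\|^2$.

The lower bound in (b) is Theorem 3.5. For the upper bound, let $\mathcal R$ contain all functions that are bounded by $C$ and $C$-Lipschitz in $x$ on the ball of radius $L$. Then $\nu=0$. The metric entropy at scale $\eta$ is $O(\eta^{-D})$, so Dudley's entropy bound gives $\mathfrak R_N\le CN^{-1/D}$. ∎

In our example, multiply the natural parameters of the strong sources by $a^2$. The margin remains of order $a^2$, and part (a) now applies. For $D\ge23$, weakening these sources therefore lowers the required sample size by a power of $\sigma$.

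### 3.3. Optimality of the Cross-Derivative Bound

**Theorem 3.8.** *Let $D\ge8$, let $N$ be sufficiently large, and put $\varepsilon_N=N^{-8/(8+D)}$. For every $\kappa\in[\varepsilon_N^{1/4},1]$, there are a finite family of models satisfying Assumption 2.1 with $\sigma\asymp\kappa$, and a regular class with $\nu=0$ and $\varepsilon\le C\varepsilon_N$ in each of them, such that the following holds. Every estimator whose outputs are $K$-Lipschitz $C^2$ diffeomorphisms onto their images satisfies*
$$
\mathbb E\sum_{j<k}\|\gamma_{jk}\|^2\ge cK^{-4}\sqrt{\varepsilon_N}/\sigma^2
$$
*in some model of the family. The expectation is over the sample and a fresh observation, and $\mathcal U,L,c,C$ depend only on $D$.*

The proof is in Appendix D. Some normalization such as $K$ is necessary, since rescaling $h$ rescales $\gamma_{jk}$. For $D=8$, the lower bound has order $N^{-1/4}/\sigma^2$.

## 4. Related Works

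The closest work is Lyu & Fu (2022). Jiang (2026) states matching sample bounds for classes with Rademacher complexity $O(\sqrt{D/N})$. Those bounds use the smallest Kullback–Leibler divergence between conditional source laws and have problem-dependent constants. That divergence stays bounded below in Theorem 3.5, so it does not capture the effect studied here.

Buchholz & Schölkopf (2024) and Nelson et al. (2026) study approximate identifiability. For linear ICA, near-degenerate problems are analyzed by Sokol et al. (2014) and Bi et al. (2026). Our construction relies on fine-scale nonlinear mixing, which those linear models exclude.

The debiasing in Lemma 3.1 is the classical one-step correction with sample splitting (see Chernozhukov et al., 2018). Lower bounds given by the square of a nuisance error are known for integral functionals (Birgé & Massart, 1995). Balakrishnan et al. (2023) showed that one-step estimators of several such functionals are optimal when only the accuracy of a pilot estimate is known. Our threshold is an analogue of their result for source separation. The added difficulty is that the perturbations must be invertible mixings of fixed, conditionally independent sources, and must cancel the weak modulation beyond leading order.

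Several other tools are borrowed. Appendix A makes the exponential-family identifiability argument of Hyvärinen et al. (2019) and Khemakhem et al. (2020) uniform in $\sigma$. The conditional distribution transform and the radius-dependent rotation appear in Hyvärinen & Pajunen (1999). Appendix C uses the second-moment method of Ingster & Suslina (2003) and the soft-covering idea of Wyner (1975). Appendix D adapts standard lower bounds for derivative estimation (Stone, 1982; Tsybakov, 2009).

## 5. Conclusion

For conditionally exponential sources of order two, the variability needed for separation is of order $\mathfrak R_N+\nu+N^{-1/2}$. The fourth root of this quantity is the right scale for the cross-derivative criterion. The lower bound comes from strongly modulated sources that conceal weakly modulated ones.

The threshold is sharp in the worst case over discriminator classes. Our hard classes are finite sets of smooth functions, and we do not determine the threshold for a particular network architecture. The constant in Theorem 3.3 comes from compactness, and we do not claim that its estimator is computationally efficient. The exact exponent in Corollary 3.7(b), and the threshold for general conditional densities, remain open.

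## References

Balakrishnan, S., Kennedy, E., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z., and Calhoun, V. D. Separation is a Riesz energy: How many environments does ICA need? arXiv:2611.06228, 2026.

Birgé, L. and Massart, P. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

Buchholz, S. and Schölkopf, B. Robustness of nonlinear representation learning. *ICML*, 2024. arXiv:2503.15355.

Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

Hyvärinen, A. and Morioka, H. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

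Hyvärinen, A., Sasaki, H., and Turner, R. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Jiang, Y. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850, 2026.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Lyu, Q. and Fu, X. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022. arXiv:2206.06593.

Nelson, W., Fumero, M., Karaletsos, T., and Locatello, F. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

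Sokol, A., Maathuis, M., and Falkeborg, B. Quantifying identifiability in independent component analysis. *Electronic Journal of Statistics*, 8, 2014.

Stone, C. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wyner, A. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

## A. Proof of Lemma 3.2

Suppose that for every $J=n$ there is a counterexample $(M_n,\widetilde M_n,\widetilde h_n)$.

**Step 1: Pass to a limit.** Along a subsequence, $g_n,\widetilde g_n,\widetilde h_n$ converge locally uniformly, $T_n,\widetilde T_n$ converge in $C^2$, and the two marginal source laws converge weakly. Denote the limits without the index $n$.

The Lipschitz and determinant bounds persist, and $\widetilde h\circ\widetilde g=\mathrm{id}$. The lower bound on the $\beta_i$ gives both limiting source laws full support in the cube.

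The margins $\sigma_n$ are bounded, so the two limiting observation laws have the same moments. They are compactly supported and hence equal. Call this law $P$. Its support is both $g([0,1]^D)$ and $\widetilde g([0,1]^D)$. Thus $v=g^{-1}\circ\widetilde g$ is a bi-Lipschitz map of the cube onto itself.

**Step 2: Relate the sufficient statistics.** Let $c_{j,n}=\operatorname{Cov}_{M_n}(T_n(s),q_j(x))$, and define $\widetilde c_{j,n}$ similarly. These converge to
$$
c_j=\operatorname{Cov}_P(T\circ g^{-1},q_j),\qquad\widetilde c_j=\operatorname{Cov}_P(\widetilde T\circ\widetilde g^{-1},q_j).
$$
Put $A_n=\Lambda_n^{\dagger}\widetilde\Lambda_n$, where the pseudoinverse has norm $1/\sigma_n$. Then
$$
\|c_{j,n}-A_n\widetilde c_{j,n}\|\le1/n\qquad(j\le n). \tag{6}
$$

The vectors $\widetilde c_j$ span $\mathbb R^{2D}$. Indeed, if $\xi$ is orthogonal to all of them, then $\xi^\top\widetilde T$ is constant, by density of polynomials and full support. Differentiating once and twice in each coordinate gives $\xi=0$, by the determinant condition.

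Apply (6) to $2D$ indices whose $\widetilde c_j$ form a basis. It follows that $A_n$ converges to a matrix $A$. Hence $c_j=A\widetilde c_j$ for all $j$, and therefore
$$
T(v(y))=A\widetilde T(y)+\text{const}. \tag{7}
$$

**Step 3: Separate the coordinates.** Since $T_i'$ never vanishes, we may locally invert one component of $T_i$ in (7). This shows that $v$ is $C^2$ in the open cube.

The right side of (7) is a sum of univariate functions. For $j\ne k$, differentiation gives
$$
T_i'(v_i)\,\partial_j\partial_kv_i+T_i''(v_i)\,\partial_jv_i\,\partial_kv_i=0 .
$$
The two vectors are linearly independent, so $\partial_jv_i\,\partial_kv_i=0$. The matrix $Dv$ is invertible because $v$ is bi-Lipschitz. It therefore has exactly one nonzero entry in each row and column. By continuity, their positions are constant on the open cube.

Thus $v_i(y)=\psi_i(y_{\pi(i)})$, with $\psi_i$ continuous and monotone. Extend $\psi_i$ by constants outside $[0,1]$. Then $\psi_i(\widetilde h_{n,\pi(i)}(g_n(s)))\to s_i$ uniformly. This contradicts $\Delta(\widetilde h_n)>\delta$. ∎

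## B. Proof of Lemma 3.4

Write $F=O^*(A)$ if $F$ and each of its derivatives are $O(A)$ after the strong coordinates are multiplied by $\omega$. The constant may depend on the order of the derivative. The weak coordinate and the angles are not rescaled. Note that $a\omega^4\le1$.

Choose a smooth cutoff $\chi=O^*(1)$ with values in $[0,1]$. It is supported in $(1/\omega,1-1/\omega)$ and equals one on $[2/\omega,1-2/\omega]$.

**Step 1: Deconvolve the base density.** On polynomials, the operator $f\mapsto\langle f(\cdot-\tau\sin t)\rangle$ equals $1+\tau^2\partial^2/4+\cdots$. It is inverted by a terminating series. Hence there is a polynomial
$$
\beta_\tau=\beta+\sum_{j\ge1}c_j\tau^{2j}\beta^{(2j)}\quad\text{with}\quad\langle\beta_\tau(z-\tau\sin t)\rangle=\beta(z).
$$
The ratio $\beta^{(j)}/\beta$ is a polynomial of degree at most $j$ in $1/z$ and $1/(1-z)$. It is therefore $O^*(\omega^j)$ on $[1/\omega,1-1/\omega]$. On that interval, for $\tau=\tau_k(w)\le2a$, Taylor's formula for polynomials gives
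$$
\frac{\beta_\tau(z)}{\beta(z)}=1+O^*(a^2\omega^2),\qquad
\rho(t):=\frac{\beta_\tau(z-\tau\sin t)}{\beta(z)}=1+O^*(a\omega). \tag{8}
$$
In particular, $\rho$ is positive for small $a$. Also $\langle\rho\rangle=1$.

Define $\varphi_k=\varphi_k(z,w,\vartheta_k)$ by
$$
\int_0^{\varphi_k}\rho(t)\,dt=\vartheta_k .
$$
Implicit differentiation shows that $\varphi_k-\vartheta_k$ is $O^*(a\omega)$. It is $2\pi$-periodic in $\vartheta_k$. If $\vartheta_k$ is uniform, then $\varphi_k$ has density $\rho/2\pi$ modulo $2\pi$.

**Step 2: Jitter the strong sources.** Keep $w=w_1$ fixed and set
$$
x_k=z_k-\chi(z_k)\,\tau_k(w)\sin\varphi_k(z_k,w,\vartheta_k),\qquad k=1,2. \tag{9}
$$
The displacement is $O^*(a)$. Each map $z_k\mapsto x_k$ has derivative $1+O(a\omega)$ and is the identity near the endpoints. Thus (9) defines a diffeomorphism of the cube.

Suppose that $x_k\in[3/\omega,1-3/\omega]$. All its possible preimages have $\chi(z_k)=1$. For uniform $\vartheta_k$, the joint density of $(z_k,\varphi_k)$ given $(w,u)$ is a constant depending only on $u_k$, times
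$$
\beta(z_k)E_{u_k}(z_k)\rho(\varphi_k)=E_{u_k}(z_k)\,\beta_\tau(z_k-\tau\sin\varphi_k).
$$
Change variables to $(x_k,\varphi_k)$ and integrate out $\varphi_k$. By (4), the density of $x_k$ is a constant depending only on $u_k$, times
$$
\beta_\tau(x_k)E_{u_k}(x_k)I(\tau)^{\iota(u_k)}.
$$
The last factor cancels the corresponding factor in (5). For $x_1,x_2\in[3/\omega,1-3/\omega]$, the density of $(x_1,x_2,w)$ given $u$ is therefore
$$
c(u)\,B(x_1,x_2,w)\prod_{k=1}^2\beta(x_k)E_{u_k}(x_k),\qquad
B=\prod_{k=1}^2\frac{\beta_{\tau_k(w)}(x_k)}{\beta(x_k)} . \tag{10}
$$
The only factor involving $w$ is $B$, and it does not involve $u$.

**Step 3: Make the weak coordinate uniform.** Set
$$
H=\frac{\int_0^wB(x_1,x_2,t)\,dt}{\int_0^1B(x_1,x_2,t)\,dt},\qquad
x_3=w+\chi(x_1)\chi(x_2)(H-w).
$$
By (8), the displacement is $O^*(a^2\omega^2)$, hence $O^*(a)$. The map $w\mapsto x_3$ is increasing and fixes $0$ and $1$.

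Let $G_\vartheta(z_1,z_2,w)=(x_1,x_2,x_3)$. The chain rule gives (i). In the region of (10), $x_3=H$ is the conditional distribution function of $w$ given $(x_1,x_2,u)$. This gives (iii).

**Step 4: Compare densities.** Fix $\vartheta$. In the change-of-variables formula, the factors $E_{u_k}$, the density (5), and $\partial x_3/\partial w$ each contribute a ratio $1+O(a)$.

Outside $[1/\omega,1-1/\omega]$ we have $z_k=x_k$, and elsewhere $|z_k-x_k|\le2a\ll1/\omega$. Hence
$$
\beta(z_k)/\beta(x_k)=1+O(a\Upsilon(x_k)).
$$
Finally, $|\chi'(z_k)|\le C\Upsilon(x_k)$ and $|\partial_z\varphi_k|\le Ca\omega^2\le C$. By (9), $\partial x_k/\partial z_k=1+O(a\Upsilon(x_k))$. This proves (ii). ∎

## C. Proof of Theorem 3.5

Throughout this appendix, $o(1)$ refers to $a\to0$, uniformly over the permitted $N$.

### C.1. The Models

Take $u^0=(1,\ldots,1)$. A strong source has sufficient statistic $(z,\log(1+z))$, whose derivative determinant is $-(1+z)^{-2}$. Its natural parameters for the four label values are
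$$
(0,0),\quad(0,1),\quad(1,0),\quad(-1,0).
$$
A weak source has uniform base density and sufficient statistic $(4a^{-2}\log I(\tau_k(w)))_{k=1,2}$. This converges in $C^4$ to $(1+w,(1+w)^2)$, whose derivative determinant is $2$. The four natural parameters of the weak sources are $-a^2\iota(u_k)/4$ for $k\le4$.

On $\{2,3,4\}$, the two strong parameters and $\iota$ take the values $(0,1,-1)$, $(1,0,0)$ and $(0,1,1)$. These vectors are linearly independent, and all three functions vanish at the label $1$. Thus $\Lambda$ is a fixed matrix of full column rank with four columns multiplied by $a^2$. Hence $\sigma\asymp a^2$.

Write $\zeta=(z_5,\ldots,z_{D-2})\in[0,1]^d$. Fix a smooth function $\eta$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For $j\in\{0,\ldots,\omega-1\}^d$, let $\theta_j$ be independent and uniform on $[0,2\pi]^4$. Put
$$
\Theta(\zeta)=\sum_j\theta_j\,\eta(\omega\zeta-j).
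$$
On the cell $(j+[0,1]^d)/\omega$, the coefficient of $\theta_j$ is one. Therefore $\Theta(\zeta)$ is uniform modulo $2\pi$ at every $\zeta$. On that cell, $\Theta$ involves only the $\theta_{j'}$ with $\|j'-j\|_\infty\le1$.

Define $g_\theta$ as follows. It fixes $\zeta$, applies $G_{(\Theta_1,\Theta_2)}$ to $(z_1,z_2,w_1)$, and applies $G_{(\Theta_3,\Theta_4)}$ to $(z_3,z_4,w_2)$. This is a diffeomorphism of the cube. By Lemma 3.4(i),
$$
\|D^k(g_\theta-\mathrm{id})\|_\infty\le Ca\omega^k\qquad(0\le k\le4). \tag{11}
$$
Since $a\omega^4\le1$ and $a\omega=o(1)$, both $g_\theta$ and its inverse are bounded in $C^4$.

Let $R$ be a fixed smooth map acting on the two weak coordinates. It rotates each circle about the center of the square by an angle depending on the radius. The angle is $\pi/4$ near the center and zero for radii at least $1/4$. This map preserves volume. Our family will consist of some of the maps $g_\theta$ and the corresponding maps $R\circ g_\theta$.

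### C.2. The Two Halves Are Indistinguishable

Let $P_\theta$ be the law of $(x,u)$ under $g_\theta$, and let $\bar P=\mathbb E_\theta P_\theta$. Write $p_\theta$ and $\bar p$ for their densities, and $p_0$ for the density under identity mixing. Lemma 3.4(ii) gives
$$
p_\theta/p_0=1+O(aS),\qquad S=\sum_{k=1}^4\Upsilon(x_k)\le4\omega, \tag{12}
$$
where $x_1,\ldots,x_4$ now denote the first four strong coordinates. Consequently $\delta_\theta=p_\theta/\bar p-1$ satisfies
$$
\mathbb E_\theta\delta_\theta=0,\qquad|\delta_\theta|\le CaS.
$$
Also $S^2\bar p\le C$, because $\beta$ vanishes to order at least two at the endpoints.

For independent $\theta,\theta'$, define
$$
X_j=\int_{\{\zeta\in\text{cell }j\}}\delta_\theta\delta_{\theta'}\,d\bar P .
$$
These variables have mean zero and satisfy $|X_j|\le Ca^2\omega^{-d}$. Those whose indices are congruent modulo $3$ are independent.

Let $n=3N$. Apply Hölder's inequality over the $3^d$ residue classes, and then Hoeffding's lemma within each class. This gives
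$$
\mathbb E\Big(1+\sum_jX_j\Big)^n\le\mathbb E\,e^{n\sum_jX_j}\le\exp(Cn^2a^4\omega^{-d})\le1.02 . \tag{13}
$$
The last step holds if the constant in the bound on $N$ is small, since $\sigma^{-1-d/16}\asymp a^{-2}\omega^{d/2}$. For every $\theta$ we also have
$$
\Big(1+\int\delta_\theta^2\,d\bar P\Big)^n\le e^{C_1na^2}.
$$

Draw $m=\lceil50e^{C_1na^2}\rceil$ independent copies $\theta^1,\ldots,\theta^m$, and put $Q_0=m^{-1}\sum_iP_{\theta^i}^{\otimes n}$. Expanding the square and separating the diagonal terms yields
$$
\mathbb E\big[1+\chi^2(Q_0\,\|\,\bar P^{\otimes n})\big]\le e^{C_1na^2}/m+1.02\le1.04 .
$$
Fix a realization with $\chi^2\le0.04$. Then $\mathrm{TV}(Q_0,\bar P^{\otimes n})\le0.1$. The family in the theorem is
$$
\mathcal G=\{g_{\theta^i}\}_{i\le m}\cup\{R\circ g_{\theta^i}\}_{i\le m}.
$$
Let $Q_1$ be the corresponding mixture over the second half. Applying $R$ to every observation gives $\mathrm{TV}(Q_1,(R_\#\bar P)^{\otimes n})\le0.1$.

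Let $\Omega=\{x_1,\ldots,x_4\in[3/\omega,1-3/\omega]\}$. By Lemma 3.4(iii), applied to the two independent blocks, $\bar p$ does not depend on the weak coordinates on $\Omega$. Thus $\bar P$ and $R_\#\bar P$ agree there. By (12) and the choice of $\beta$,
$$
n\,\mathrm{TV}(\bar P,R_\#\bar P)\le n\bar P(\Omega^c)\le C\omega^{8+d/2}\,\omega^{-(d+9)}=o(1).
$$
We conclude that $\mathrm{TV}(Q_0,Q_1)\le1/3$.

### C.3. No Encoder Works for Both Halves

Let $P_*$ be the source law with the weak sources replaced by independent uniform variables. It has full support, is invariant under $R$, and does not depend on $a$.

By (5) and (12), every observation law in the family is within $o(1)$ of $P_*$ in total variation. By (11), the true source vector is $x+O(a)$ in the first half and $R^{-1}x+O(a)$ in the second.

Suppose that $\Delta(h)<c_0$ in one model from each half. Let $F(x)$ be the first weak coordinate, and let $F_k(x)=(R^{-1}x)_k$. Then there are indices $j,k$ and monotone functions $\psi,\widetilde\psi$ with
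$$
\mathbb E_*|F-\psi(h_j)|\le c_0+o(1),\qquad\mathbb E_*|F_k-\widetilde\psi(h_j)|\le c_0+o(1).
$$

For independent $x,x'\sim P_*$, consider
$$
V_k=(F(x)-F(x'))(F_k(x)-F_k(x')).
$$
Near the center of the cube, $F$ and $F_k$ are affine with linearly independent gradients. Hence $V_k$ takes both signs on open sets. Its positive and negative parts both have mean at least a constant $c_1>0$, for every $k$.

The same product formed from $\psi(h_j)$ and $\widetilde\psi(h_j)$ has only one sign, by monotonicity. It differs from $V_k$ by at most $4c_0+o(1)$ in $L^1$. This is impossible for $c_0=c_1/5$ and small $a$.

Let $\mathcal E$ be the event that the output $\widehat h$ has error below $c_0$ in some model of the first half. On $\mathcal E$, it fails in every model of the second half. On $\mathcal E^c$, it fails in every model of the first half. Since
$$
Q_0(\mathcal E^c)+Q_1(\mathcal E)\ge1-\mathrm{TV}(Q_0,Q_1)\ge2/3,
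$$
part (a) follows.

### C.4. The Discriminator Classes

For a diffeomorphism $g$ of the cube, define
$$
r_g(x,u)=\sum_i\log\frac{p(s_i\mid u)}{p(s_i)}\bigg|_{s=g^{-1}(x)} .
$$
This has the form (1). The strong terms are fixed smooth functions of $s_i$, since $\beta$ cancels. The weak terms are $O(a^2)$ in $C^4$.

The strong sources are marginally independent, and the weak conditional densities are $1+O(a^2)$. Thus, when $g$ is the true mixing function,
$$
\|r_g-r^\star\|_\infty\le Ca^2 . \tag{14}
$$
Every $g\in\mathcal G$ moves the strong coordinates by $O(a)$, so
$$
\|r_g-r_{\mathrm{id}}\|_\infty\le Ca . \tag{15}
$$

Take $\mathcal R_1=\{r_{\mathrm{id}}\}$ and $\mathcal R_2=\{r_g:g\in\mathcal G\}$. Both are regular, because the maps $g^{\pm1}$ and the source log-density ratios are bounded in $C^4$. By (3), (14) and (15),
$$
\nu(\mathcal R_1)\le Ca^2,\qquad\nu(\mathcal R_2)\le Ca^4.
$$
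A singleton has $\mathfrak R_N=0$. Centering at $r_{\mathrm{id}}$ and applying Massart's finite-class bound gives
$$
\mathfrak R_N(\mathcal R_2)\le Ca\sqrt{\frac{\log(2m)}N}\le Ca\sqrt{a^2+1/N}\le C(a^2+1/N).
$$
This proves part (b). ∎

### C.5. Proof of Remark 3.6

Use the same sources with the two mixing functions $\mathrm{id}$ and $R$. Their joint densities have ratio $1+O(a^2)$. Hence their $3N$-sample laws are within $1/3$ in total variation when $N\le ca^{-4}$, and the argument of Appendix C.3 shows that every estimator fails on one of them.

The map $R$ fixes the strong coordinates. Thus $\mathcal R_1$ has $\mathfrak R_N=0$ and $\nu\le Ca^4$ in both models. This shows that the term $N^{-1/2}$ is needed.

Now let the truth be $R$ and let $N\ge a^{-8}$. Then $\mathcal R_1$ has $\varepsilon\le C\sigma^2$. GCL over $\mathcal R_1$ returns the identity encoder, whose error is at least $c_0$. ∎

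## D. Proof of Theorem 3.8

### D.1. The Models and the Class

Let $u_1,\ldots,u_D$ be independent and uniform on $\{(0,0),(1,0),(0,1)\}$. On $[0,1]$, take
$$
p(s_i\mid u)\propto\exp\big(\kappa\,u_i^\top(s_i,s_i^2)\big).
$$
Then $\sigma\asymp\kappa$, and the source densities are bounded above and below. The function $F(s,u)=\log(p(s\mid u)/p(s))$ is additive in $s$, with $\|F\|_{C^4}\le C\kappa$.

In this appendix, set $\omega=\lceil C_0N^{1/(8+D)}\rceil$ and $a=\omega^{-4}/\kappa$, where $C_0\ge1$ is a large constant. Then $a\omega^2\le1$.

Let $\mathcal A=\{0,e_1,e_2,e_1+e_2\}$. Fix $\eta\in C_c^\infty((0,1)^D)$ equal to one on $[1/4,3/4]^D$. For $b\in\mathcal A$, put $H_b(\xi)=\eta(\xi)(b^\top\xi)^3/6$. Let $\Phi_b$ be the flow at time $a\omega$ of the divergence-free field $(-\partial_2H_b,\partial_1H_b,0,\ldots,0)$. For large $N$, on the *core* $[1/3,2/3]^D$,
$$
\Phi_b(\xi)=\xi+\tfrac12a\omega\,(b^\top\xi)^2\,b^\perp,\qquad b^\perp=(-b_2,b_1,0,\ldots,0). \tag{16}
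$$

Divide the cube into $\omega^D$ cells and assign a letter $\theta_j\in\mathcal A$ to each. Let $f_\theta$ act on cell $j$ as a rescaled copy of $\Phi_{\theta_j}$, and put $g_\theta=f_\theta^{-1}$. These maps are smooth, uniformly bi-Lipschitz, and volume preserving. Take
$$
\mathcal R=\{F(f_\theta(x),u)\}_\theta,
$$
so that $\nu=0$.

For $v=f_\theta\circ f_{\theta'}^{-1}$, we have $\|D^k(v-\mathrm{id})\|_\infty\le Ca\omega^k$. This is $O(1)$ for $k\le2$ and $O(1/\kappa)$ for $k=3,4$. Each term in a fourth derivative of $F\circ v$ contains at most one derivative of $v$ of order above two. Hence $C_t\le C$, and $\mathcal R$ is regular.

The members of $\mathcal R$ are within $C\kappa a=C\omega^{-4}$ of each other. Massart's bound gives
$$
\mathfrak R_N\le C\omega^{-4}\sqrt{\omega^D/N}\le C\varepsilon_N .
$$
Also $N^{-1/2}\le\varepsilon_N$, since $D\ge8$.

### D.2. The Lower Bound

Fix an admissible encoder $h$ and a point $x$ in the core of a cell. At $y=h(x)$, put $X_j=\partial_jh^{-1}$ and $Y_{jk}=\partial_j\partial_kh^{-1}$. If the cell has letter $b$, then (16) and $b^\top b^\perp=0$ give
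$$
(Df_\theta)^{-1}\gamma_{jk}^{(b)}=Y_{jk}+a\omega^2(b^\top X_j)(b^\top X_k)\,b^\perp .
$$
Subtracting the case $b=0$ eliminates $Y_{jk}$.

Let $\bar X_j$ consist of the first two coordinates of $X_j$. A nonzero planar vector is orthogonal to at most one nonzero letter. By compactness and homogeneity,
$$
\sum_b(b^\top X_j)^2(b^\top X_k)^2\ge c\|\bar X_j\|^2\|\bar X_k\|^2\ge c\det[\bar X_j,\bar X_k]^2 .
$$
Since $h$ is $K$-Lipschitz, $\sum_j\bar X_j\bar X_j^\top\succeq K^{-2}\mathrm{Id}_2$. The Cauchy–Binet formula then yields
$$
\sum_{b\in\mathcal A}\sum_{j<k}\|\gamma_{jk}^{(b)}\|^2\ge cK^{-4}a^2\omega^4 . \tag{17}
$$

Changing one letter changes the joint density by $O(\omega^{-4})$ on a single cell. The $\chi^2$ divergence per sample is thus $O(\omega^{-8-D})$, with a constant independent of $C_0$. For large $C_0$, the four $3N$-sample laws obtained by varying one letter are pairwise within $1/8$ in total variation. They therefore dominate a common measure of mass at least $5/8$.

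Draw all letters independently and uniformly, and condition on all but one. Integrate (17) over the core of that cell and against this common measure. The cell contributes at least $cK^{-4}a^2\omega^{4-D}$ to the average risk. Summing over the $\omega^D$ cells gives
$$
cK^{-4}a^2\omega^4=cK^{-4}\omega^{-4}/\kappa^2\asymp K^{-4}\sqrt{\varepsilon_N}/\sigma^2 .
$$
Some model has risk at least this average. ∎
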